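# Variational preconditioning of heavy-tailed distributions: no spurious Gaussian optima for convex measures in high dimension, under a mild growth bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-based samplers for heavy-tailed laws are tuned by minimising a reverse Kullback–Leibler (KL) divergence, which polynomial tails make non-convex. We study this problem for densities proportional to $V^{-(d+\nu)}$ on $\mathbb R^d$, where $V$ is positive, convex and of polynomial growth. We assume that $d+\nu$ exceeds an absolute constant, that $\nu>0$, and that $1/\nu$ and the logarithmic growth constant of $V$ obey a bound of order $\exp((d+\nu)^{2/3})$. Then the reverse KL divergence over all Gaussian laws has exactly one stationary point. A stochastic natural gradient method approaches its optimal value in time polynomial in $d$, $1/\nu$, the inverse accuracy and the logarithm of the condition number. No symmetry, smoothness or finite mean is required.

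The threshold $\nu=0$ is sharp. The choice of family also matters: if the Gaussian is replaced by the heavy-tailed reference law of the Diffeomorphic Contraction Sampler with parameter $\beta<1/2$, there are targets in the same class with local minima that are suboptimal by order $d$.

## 1. Introduction

A change of variables can remove the slow convergence of Markov chain Monte Carlo on heavy-tailed targets, but the change of variables must first be found. The Diffeomorphic Contraction Sampler (DCS) of Brešar and Mijatović [2] is uniformly ergodic for every tail index $\nu>0$. Its quantitative performance depends on a preconditioner trained by Variational Inference (VI). The Sub-Cauchy sampler [14] is tuned in the same way.

The general global guarantees for reverse-KL VI assume a log-concave target (see Section 3.4), and hence exponential tails. We therefore ask whether the training phase can be solved globally for the targets these samplers were designed for. We work in Borell's class of convex measures [1], where $\pi\propto V^{-(d+\nu)}$ with $V$ convex. There are three contributions.

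**(I) A unique Gaussian optimum for arbitrarily heavy tails.** If $d+\nu$ exceeds an absolute constant and the mild bound (Size) below holds, every stationary point of Gaussian VI is the unique global minimiser (Theorem 3.1). For any fixed $\nu>0$ and any fixed growth constant, this covers all sufficiently large dimensions.

**(II) Polynomial-time preconditioning.** Under the same assumptions the objective satisfies a Polyak–Łojasiewicz inequality on the initial sublevel set. It can be minimised globally with polynomially many evaluations of the unnormalised density, and the cost is polylogarithmic in the condition number. The minimiser rounds the level sets of $\pi$ (Theorem 3.3).

**(III) Limits of the result.** For large $d$, statement (I) fails for every $\nu\in[-0.3d,0)$. For $\nu>0$ it fails when the Gaussian is replaced by the DCS reference law with $\beta<1/2$ (Theorem 3.4). For such $\beta$ the order of the two stages matters: the affine map can be fitted globally before the contraction is introduced, whereas fitting it through the contraction creates traps.

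Section 2 sets up the problem. Section 3 states the results and discusses earlier work. Section 4 lists open problems. Appendix A proves the positive results and Appendix B constructs the counterexamples.

## 2. Variational framework

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$ and $\Phi$ the standard normal distribution function, with $\bar\Phi=1-\Phi$. Unless indicated otherwise, $\mathbb E$ integrates $x\sim\gamma$. We write $B(R)$ for the centred open ball and $\|\cdot\|$ for the Hilbert–Schmidt norm. The letter $C$ denotes absolute constants.

### 2.1. Targets

Put $p:=d+\nu$. We use the following assumptions.

**(Cvx)** $\pi\propto V^{-p}$, where $V:\mathbb R^d\to(0,\infty)$ is convex and $\nu>0$.

**(Gr)** For some $\Lambda\ge1$, we have $e^{-\Lambda}(1+|x|)\le V(x)\le(2+|x|)^\Lambda$ for all $x$.

**(Size)** The number $N:=p\Lambda(1+1/\nu)$ satisfies $\log N\le p^{2/3}$.

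Given (Cvx), Assumption (Gr) says only that the probability density $\pi$ decays at most polynomially. If $\varkappa^{-1}\le V(x)/(1+|x|)\le\varkappa$, we may take $\Lambda=1+2\log\varkappa$. Thus (Size) permits condition numbers $\varkappa$ that are doubly exponential in $p^{2/3}$.

Examples include Student-$t$ laws with any $\nu>0$. The skew-$t$ laws used in [2, 14] are included too, because Borell's class is closed under conditioning on convex sets and taking marginals [1]. So are proper regression posteriors $(b+\sum_i\ell(y_i-a_i\cdot x))^{-p}$ with $b>0$, $p>d$ and a convex loss $\ell\geq 0$ of polynomial growth.

### 2.2. Objectives

Up to an additive constant, the KL divergence of $\mathcal N(\mu,AA^\top)$ from $\pi$ is
$$F(\mu,A):=p\,\mathbb E\log V(\mu+Ax)-\log|\det A|.$$
We view $F$ as a smooth function on the connected manifold $\mathcal G$ of non-degenerate Gaussian laws. It grows logarithmically in $\mu$, so it is not convex.

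The DCS uses the map $\mathrm{RC}_\beta(y)=y/(1-|y|^\beta)^{1/\beta}$ from $B(1)$ onto $\mathbb R^d$. Let $Y$ be uniform on $B(1)$. Up to a constant, the divergence of the uniform law from the pull-back of $\pi$ under $\mu+A\,\mathrm{RC}_\beta$ is
$$F_\beta(\mu,A):=p\,\mathbb E\log V(\mu+A\,\mathrm{RC}_\beta(Y))-\log|\det A|.$$
This is the objective of [2] with trivial ball automorphism and with the scalar radius replaced by a matrix, as in [14].

### 2.3. Local coordinates and the algorithm

For $b\in\mathbb R^d$ and a symmetric matrix $B$, identify $u=(b,B)$ with the vector field $u(x)=b+Bx$, and set $\|u\|^2=|b|^2+\|B\|^2$. At a point $(\mu,A)$ put $h(x):=\log V(\mu+Ax)$ and
$$\varphi(u):=F(\mu+Ab,A(I+B)).$$
Then
$$\operatorname{grad}F:=\nabla\varphi(0)=\big(p\,\mathbb E[h\,x],\;p\,\mathbb E[h\,(xx^\top-I)]-I\big).\tag{1}$$
The norm of (1) is equivalent to that of the Fisher–Rao gradient.

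**Algorithm (NG).** The inputs are a step size $s$, a tolerance $\epsilon$ and a batch size $n$. Start from $(\mu,A)=(0,I)$ and repeat:

1. Estimate (1) by $\hat u=(\hat b,\hat B)$, using $n$ independent Gaussian points.
2. If $\|\hat u\|\le\epsilon$, return $(\mu,A)$.
3. Otherwise replace $(\mu,A)$ by $(\mu-sA\hat b,\,A(I-s\hat B))$.

## 3. Convergence theory for variational preconditioning

### 3.1. Uniqueness

**Theorem 3.1.** There is an absolute constant $p_0$ with the following property. Assume (Cvx), (Gr) and $p\ge p_0$. Assume also either (Size) or $\nu\ge p^{2/3}$. Then $F$ has exactly one stationary point in $\mathcal G$, and it is a non-degenerate global minimiser. The gradient flow of $F$, for any smooth Riemannian metric on $\mathcal G$, converges to it from every starting point.

In particular, the stationary point inherits every affine symmetry of $\pi$.

**Remark 3.2.** The difficult regime is $\nu\ll d$. There $V$ can be almost homogeneous on the scale of the Gaussian, so $F$ is almost flat along dilations. Stationarity directly bounds $V$ below by only $\nu/p$ times its harmonic mean.

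The proof has two steps. First, stationarity and the inequality $p\ge d$ force $V$ to concentrate, with a very thin lower tail. Second, the formula $\log V=\int_0^\infty(e^{-k}-e^{-kV})\,dk/k$ expresses the Hessian through the log-concave measures $e^{-kV}\gamma$. A Hardy inequality in $k$ then absorbs the negative terms.

### 3.2. Non-asymptotic bounds

**Theorem 3.3.** Assume (Cvx), (Gr), (Size) and $p\ge p_0$. Let $(\mu_*,A_*)$ minimise $F$, with value $F_*$.

(a) On $\{F\le F(0,I)\}$ we have $F-F_*\le N^C\|\operatorname{grad}F\|^2$.

(b) Let $\varepsilon\in(0,1/2)$. With inputs depending only on $N$ and $\varepsilon$, Algorithm (NG) returns a point with $F\le F_*+\varepsilon$ after at most $(N/\varepsilon)^C$ evaluations of $\log V$ and arithmetic operations, with probability at least $1-\varepsilon$.

(c) Let $V_*(x):=V(\mu_*+A_*x)$ and $\tau_*:=1/\mathbb E[1/V_*]$. Then $B(1)\subset\{V_*\le2\tau_*\}$, and
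$$\{V_*\le t\tau_*\}\subset B\big(Ctp\sqrt{\log N}\big)\qquad\text{for all }t\ge1.$$

By (c), an initial condition number $\varkappa$ survives preconditioning only through the factor $\sqrt{\log\log\varkappa}$.

### 3.3. Which hypotheses are needed?

**Theorem 3.4.** (a) Let $d$ be sufficiently large, $p\in[0.7d,d)$ and $M>0$. There is a convex $V$ satisfying (Gr) with $\Lambda=2$ such that $V^{-p}$ is integrable and $F$ has a local minimiser with value at least $\min F+M$.

(b) Let $\beta\in(0,1/2)$ and $\nu>0$. There are constants $\Lambda_\beta,c_\beta>0$ such that, for infinitely many $d$, some even target satisfies (Cvx) and (Gr) with $\Lambda=\Lambda_\beta$, while $F_\beta$ has a local minimiser with value at least $\min F_\beta+c_\beta d$.

For large $d$, Theorem 3.1 applies to the targets in (b). The uniform ergodicity theorem of [2] requires $\beta\le\nu$ for these targets. Hence, when $\nu<1/2$, part (b) covers every admissible $\beta$.

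### 3.4. Related literature in the context of our contributions

For log-concave targets, $F$ is convex in $\mu$ and a Cholesky factor of the covariance [4, 10]. Convergence rates under log-concavity are proved in, for example, [9, 17, 22, 23]. Without log-concavity, [9] gives convergence to approximate stationary points, and [15] treats posteriors in the nearly Gaussian large-sample regime. Recovery results for symmetric targets appear in [18, 19, 20]. I know of no earlier published global guarantee for a nonparametric class of asymmetric targets with tail index independent of the dimension. Sampling from convex measures is studied in [5].

Several tools in Appendix A are borrowed. The use of Bochner's identity follows the proof of the B-theorem [7] and its developments [12, 16]. The entropy bound in Lemma A.5(a) is a quantitative transport inequality of the kind studied in [6]. Lemma A.2 is a density-increment argument. The principle that an isotropic position forces extra Gaussian concentration is known for norms [21, 24] and, in terms of influences, for symmetric convex sets [8]. Lemma A.3 establishes such a principle at stationary points of VI, without symmetry or homogeneity.

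## 4. Conclusion

In high dimension, and subject to (Gr) and (Size), Gaussian VI is globally solvable down to Borell's threshold $p=d$. The constant $p_0$ produced by the proof is very large, and I do not know whether it or (Size) is necessary. The landscape of $F_\beta$ for $\beta\ge1/2$ remains open, as does the effect of Möbius automorphisms. The results concern the training phase, and no mixing-time bound is claimed.

## Appendix A. Proofs of Theorems 3.1 and 3.3

We use Prékopa's theorem, the Gaussian isoperimetric inequality and the following standard facts.

- If $\rho\propto e^{-W}\gamma$ with $W$ convex (possibly infinite), then $\operatorname{Var}_\rho f\le\mathbb E_\rho|\nabla f|^2$. In particular $\operatorname{Cov}(\rho)\preceq I$. The Brenier map from $\gamma$ to $\rho$ is $1$-Lipschitz [3].
- The mean $m$ of any $\rho$ satisfies $|m|^2\le2\mathrm{KL}(\rho\|\gamma)$.
- Pisier's inequality states that $\mathbb E|f-\mathbb Ef|\le\frac32\mathbb E|\nabla f|$.
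- A closed convex set of Gaussian measure at least $\Phi(z)$, where $z>0$, contains $B(z)$.

### A.1. The main estimate

Put $c:=1/p$. In Sections A.1–A.5 we assume $p\ge d$ and work in coordinates where the Gaussian is $\gamma$. The function $V$ is smooth, positive, convex and coercive, with bounded first and second derivatives. Put $h=\log V$ and $G=\nabla h$. We assume
$$|\mathbb EG|+\|\mathbb E[Gx^\top]-cI\|\le\varepsilon\le p^{-2}\tag{2}$$
and at least one of
$$\gamma(\operatorname{argmin}V)\ge e^{-p^{3/4}},\qquad\qquad \min V\cdot\mathbb E[1/V]\ge\tfrac12p^{-1/3}.\tag{3}$$
We normalise $V$ so that $\mathbb E[1/V]=1$. The symbol $o(1)$ refers to $p\to\infty$, uniformly over all such $d$ and $V$.

**Proposition A.1.** If $p$ is sufficiently large, then for all $u=(b,B)$,
$$H(u):=\mathbb E\,\nabla^2h(u,u)+c\|B\|^2\ \ge\ \frac c{10}(1-cd)\|B\|^2-C\varepsilon\|u\|^2.$$

Note that $pH$ is the Hessian of $\varphi$ at $0$.

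### A.2. Stationarity forces concentration

For a subspace $U$, write $x_U$ and $x_\perp$ for the components of $x$ in $U$ and $U^\perp$.

**Lemma A.2.** Let $K$ be closed and convex with $\gamma(K)\ge e^{-L}$, and let $a>0$. There are a subspace $U$ and a point $\xi$ with $\dim U\le L/\bar\Phi(a)$ and $|\xi|^2\le2L$ such that the slice
$$K':=\{y\in U^\perp:\xi_U+y\in K\}$$
has Gaussian measure at least $e^{-L}$ in $U^\perp$ and contains the closed ball of radius $a$ about $\xi_\perp$.

*Proof.* Let $P=\gamma(K)$ and let $m$ be the mean of $\gamma$ conditioned on $K$. If $K$ contains the ball of radius $a$ about $m$, stop. Otherwise $K\subset\{\theta\cdot x\le t+a\}$ for some unit vector $\theta$, where $t=\theta\cdot m$.

Let $g(s)$ be the Gaussian measure of the slice of $K$ at $\theta\cdot x=s$. It is log-concave. Let $f$ be the law of $\theta\cdot x$ conditioned on $K$. Jensen's inequality gives
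$$\log\frac{g(t)}P\ge\mathrm{KL}(f\|\mathcal N(0,1))=\frac{t^2}2+\mathrm{KL}(f\|\mathcal N(t,1))\ge\frac{t^2}2-\log\Phi(a).$$
Repeat the argument inside the slice at $t$. After $n$ steps the current slice has measure $P_n$, where
$$\log(1/P_n)+\tfrac12\textstyle\sum_{i\le n}t_i^2+n\bar\Phi(a)\le L.$$
So the process stops. Let $U$ be the span of the $\theta_i$, and let $\xi=\sum t_i\theta_i+m_n$, where $m_n$ is the mean of the last slice. The bound $|m_n|^2\le2\log(1/P_n)$ completes the proof. ∎

Convexity of $V$ gives
$$G(x)\cdot(x-y)\ge1-V(y)/V(x).\tag{4}$$
Suppose that $\{V\le\tau\}$ contains the ball of radius $a$ about $\xi$ in $\xi+U^\perp$. Take $y=\xi+aG_\perp/|G_\perp|$ in (4) and integrate. Using (2) and $cd\le1$, we get
$$a\,\mathbb E|G_\perp|\le\tau+\varepsilon(\sqrt d+|\xi|).\tag{5}$$

**Lemma A.3.** Fix $\eta\in(0,1)$ and let $p$ be sufficiently large in terms of $\eta$. If $L\ge1$ and $\gamma(V\le\tau)\ge e^{-L}$, then
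$$\tau\ge\frac{1-\eta}{1+\eta\sqrt L}.$$

*Proof.* If $L>p^{3/4}$, the first alternative in (3) lets us replace $L$ by $p^{3/4}$, and the second gives the conclusion directly. So assume $L\le p^{3/4}$ and $\tau\le1$.

Fix $M\ge4$, and put $z=M\sqrt L$ and $a=4M/\eta$. Apply Lemma A.2 to $K=\{V\le\tau\}$, and set $\mathsf Y:=G_U\cdot(x-\xi)$. By (2),
$$\mathbb E\mathsf Y\le c\dim U+3p^{-3/2}=o(1).\tag{6}$$
We bound $\mathbb E\mathsf Y$ from below on three regions, after two preparations.

Let $K_s=\{h\le s\}$, and let $s_1$ be the least $s$ with $\gamma(K_s)\ge\Phi(z)$. The one-dimensional marginals of $\gamma$ conditioned on $K$ have densities at most $e^L/2$. Hence $K$ contains the ball of radius $e^{-L}$ about its Gaussian mean, and (5), applied to this full-dimensional ball, gives $\mathbb E|G|\le2e^L$. So $\mathbb E|h-\mathbb Eh|\le3e^L$. Since $\gamma(h\le0)\ge e^{-L}$ and $\gamma(h\ge s_1)\ge\bar\Phi(z)\ge e^{-z^2}$, we obtain
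$$s_1\le6e^{L+z^2}.\tag{7}$$

Put $q:=x_U\cdot(x-\xi)-\dim U$, so that $\mathbb Eq=0$. For a convex set $Q$ with Gaussian measure $P$ and conditional mean $m$, the covariance bound gives
$$\mathbb E[1_Q\,q]\le P|m|(|m|+|\xi|).\tag{8}$$
The same bound holds for convex subsets of $U$.

*Region 1: $h>s_1$.* Since $B(z)\subset K_{s_1}$, inequality (4) gives $G\cdot x\ge z|G|$ here. Hence $G\cdot(x-\xi)\ge z|G|/2$. Elsewhere $G\cdot(x-\xi)\ge-1/V$. Therefore $\mathbb E[|G|;h>s_1]\le6/z$.

For $s\ge s_1$ the set $K_s$ has $|m|\le1$. By the divergence theorem, $P|m|$ is at most its Gaussian perimeter. Integration by parts, (8) and the coarea formula yield
$$\mathbb E[\mathsf Y;h>s_1]=-\int_{s_1}^\infty\mathbb E[1_{K_s}q]\,ds\ge-(1+|\xi|)\,\mathbb E[|G|;h>s_1]\ge-\frac{15}M.$$

*Region 2: $h\le s_1$ and $\operatorname{dist}(x_\perp,K')>4z$.* Let $\mathcal B$ be the event given by the second condition. Isoperimetry gives $\gamma(\mathcal B)\le e^{-9z^2/2}$. Integrating by parts in $x_U$ only,
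$$\mathbb E[\mathsf Y;\mathcal B,h\le s_1]=-\int_{-\infty}^{s_1}\mathbb E[1_{K_s}q;\mathcal B]\,ds.$$
Apply (8) conditionally on $x_\perp$. Its right side is at most $C\sqrt{LP}$, because $|m|^2\le2\log(1/P)$. Also $\gamma(K_s)\le e^s$ by Markov's inequality. By Cauchy–Schwarz and (7), the contribution of this region is at least
$$-C\sqrt L\,e^{-9z^2/4}\int_{-\infty}^{s_1}\gamma(K_s)^{1/2}ds\ge-Ce^{-M^2}.$$

*Region 3: the rest.* In (4), take $y$ to be $\xi_U$ plus the point of $K'$ nearest to $x_\perp$. This gives $\mathsf Y\ge1-\tau/V-4z|G_\perp|$. By (5), this region contributes at least
$$1-2e^{-M^2/2}-\tau-\eta\sqrt L\,\tau-o(1).$$

Adding the three bounds and using (6) gives $\tau(1+\eta\sqrt L)\ge1-C/M-o(1)$. Choose $M$ large, and then $p$ large. ∎

**Corollary A.4.** We have $\mathbb E|h|=o(1)$ and $\mathbb E V^{-2}=1+o(1)$.

*Proof.* Integrating the tail bound of Lemma A.3 gives $\mathbb E(1/V-1)_+^2=o(1)$. Since $\mathbb E[1/V]=1$, it follows that $1/V\to1$ in $L^2$. Hence $\{V\le2\}$ contains a centred ball whose radius tends to infinity, and (5) gives $\mathbb E|G|=o(1)$. Now apply Pisier's inequality and the convergence $h\to0$ in probability. ∎

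### A.3. Estimates for one log-concave tilt

Let $W=kV$ with $k>0$, and let $\rho\propto e^{-W}\gamma$. Write $m$ for its mean, and put
$$S:=I-\operatorname{Cov}(\rho),\qquad D:=\mathrm{KL}(\rho\|\gamma)>0,\qquad Q:=\tfrac12(S+S^2)+mm^\top.$$
For a vector field $v$, define
$$\delta v:=x\cdot v-\operatorname{div}v,\qquad\delta_\rho v:=\delta v+\nabla W\cdot v,\qquad\Gamma(v):=\mathbb E_\rho[\|\nabla v\|^2+|v|^2].$$
Then $\mathbb E_\rho[g\,\delta_\rho v]=\mathbb E_\rho[\nabla g\cdot v]$, and in particular $\mathbb E_\rho[\nabla W\cdot v]=-\mathbb E_\rho\delta v$.

Call $v$ a *test field* if it is the gradient of a function in $C_c^\infty$. For test fields, Bochner's identity reads
$$\mathbb E_\rho(\delta_\rho v)^2=\Gamma(v)+\mathbb E_\rho\nabla^2W(v,v).\tag{9}$$
The functions $\delta_\rho v$, with $v$ a test field, are dense among the centred functions of $L^2(\rho)$ [7].

**Lemma A.5.** (a) For every test field, $(\mathbb E_\rho\delta v)^2\le2D\,\Gamma(v)$. Moreover, $\operatorname{Var}_\rho W\le2D$ and $\|S\|_{\rm op}\le2\sqrt{2D}$.

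(b) For every unit vector $\theta$ and $g\in C_c^\infty$,
$$\big(\mathbb E_\rho[(\theta\cdot x)g-\partial_\theta g]\big)^2\le\theta^\top Q\theta\;\mathbb E_\rho[|\nabla g|^2+g^2].$$

(c) Let $u=(b,B)$ and $\kappa\in\mathbb R$. Put $B'=B-\kappa I$, $f=\nabla W\cdot u-\kappa W$ and $J:=\mathbb E_\rho\nabla^2W(u,u)-\operatorname{Var}_\rho f$. Then
$$J+\frac87\operatorname{tr}(B'^2Q)\ge\frac{\operatorname{Cov}_\rho(W,f)^2}{16D}.$$

*Proof.* (a) Let $T$ be the Brenier map from $\gamma$ to $\rho$, so that $0\prec\nabla T\preceq I$ almost everywhere. The Monge–Ampère equation and integration by parts give
$$D=\mathbb E\big[\tfrac12|T-x|^2+\operatorname{tr}(\nabla T-I)-\log\det\nabla T\big]\ge\tfrac12\mathbb E\big[|T-x|^2+\|\nabla T-I\|^2\big].$$
Here we used $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$ on $(0,1]$. Another integration by parts gives
$$\mathbb E_\rho\delta v=\mathbb E\big[(T-x)\cdot v(T)+\operatorname{tr}\big((\nabla v)(T)(\nabla T-I)\big)\big].$$
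Cauchy–Schwarz proves the first claim.

For the second, let $\delta_\rho v_n\to W-\mathbb E_\rho W$. Then $-\mathbb E_\rho\delta v_n\to\operatorname{Var}_\rho W$, while $\limsup\Gamma(v_n)\le\operatorname{Var}_\rho W$ by (9). The third claim holds because the standard deviation of $\theta\cdot T$ is at least $1-\sqrt{2D}$.

(b) Take test fields with $\delta_\rho w_n\to\theta\cdot(x-m)$. Then $\mathbb E_\rho w_n\to(I-S)\theta$. By (9) and the Poincaré inequality,
$$\mathbb E_\rho(\delta_\rho w_n)^2\ge2\,\mathbb E_\rho|w_n-\mathbb E_\rho w_n|^2+|\mathbb E_\rho w_n|^2.$$
Hence
$$\limsup\mathbb E_\rho|w_n-\theta|^2\le\tfrac12\theta^\top(S-S^2)\theta+|S\theta|^2=\tfrac12\theta^\top(S+S^2)\theta.$$
The expectation to be bounded equals $\lim\mathbb E_\rho[(w_n-\theta)\cdot\nabla g]+(m\cdot\theta)\mathbb E_\rho g$. Apply Cauchy–Schwarz.

(c) Take test fields with $\delta_\rho v_n\to\mathbb E_\rho f-f$. Then
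$$\operatorname{Var}_\rho f=\lim\big(-2\mathbb E_\rho[\nabla f\cdot v_n]-\mathbb E_\rho(\delta_\rho v_n)^2\big).$$
Since $\nabla f=(\nabla^2W)u+B'\nabla W$, identity (9) gives
$$J=\lim\big(\mathbb E_\rho\nabla^2W(u+v_n,u+v_n)+\Gamma(v_n)-2\mathbb E_\rho\delta(B'v_n)\big).$$
The first term is non-negative. Apply (b) to each coordinate of $v_n$ in an eigenbasis of $B'$. This gives
$$2|\mathbb E_\rho\delta(B'v_n)|\le\tfrac87\operatorname{tr}(B'^2Q)+\tfrac78\Gamma(v_n).$$
Finally, $\mathbb E_\rho\delta v_n\to\operatorname{Cov}_\rho(W,f)$, so (a) bounds the remaining $\Gamma(v_n)/8$ from below. ∎

### A.4. Estimates across tilts

Now let $k$ vary. Put $Z=\mathbb Ee^{-kV}$ and $r=\mathbb E_\rho W$, so that $D=-\log Z-r$. A dot denotes $k\,\partial_k$. **Integrals in $k$ are taken against $dk/k$**, over $(0,\infty)$ unless limits are shown. We have
$$\dot Z=-rZ,\qquad\dot r=r-\operatorname{Var}_\rho W,\qquad\dot D=\operatorname{Var}_\rho W,\qquad\int Zk=1,\qquad\int Zk^2=\mathbb EV^{-2}.$$

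**Lemma A.6.** (a) For fixed $k_0$, we have $D(k_0)=o(1)$ and $\int_0^{k_0}D=o(1)$.

(b) For every $\eta\in(0,1/8]$ there is $k_0\ge1$ such that, for all sufficiently large $p$,
$$2D+2\le\eta^2r^2\qquad\text{for all }k\ge k_0.$$

*Proof.* (a) By Corollary A.4, $Z(k_0)\to e^{-k_0}$ and $r(k_0)\to k_0$, so $D(k_0)\to0$. Frullani's formula gives $\int|Z-e^{-k}|\le\mathbb E|h|=o(1)$. On $(0,k_0]$ the function $Z$ is bounded away from zero, and $ZD=-Z\log Z+\dot Z$. Therefore
$$\int_0^{k_0}ZD=\int_0^{k_0}ke^{-k}+e^{-k_0}-1+o(1)=o(1).$$

(b) Put $L=2D+2$. For large $p$ we have $Z\ge e^{-2k}/2$, so $L\le8k$ when $k\ge1$. Markov's inequality gives $\rho(V\le2r/k)\ge1/2$. The data-processing inequality then gives $\gamma(V\le2r/k)\ge e^{-L}$. Lemma A.3, with a parameter $\eta_1\le1/2$, yields $r\ge k/(4+4\eta_1\sqrt L)$. Thus
$$\sqrt L/r\le4\sqrt{8/k}+32\eta_1.$$
Take $\eta_1=\eta/64$ and $k_0$ large. ∎

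With $\eta$ and $k_0$ as in (b), put $w:=Z/r$. For $k\ge k_0$, Lemma A.5(a) gives
$$-\dot w=Z\Big(1+\frac1r-\frac{\operatorname{Var}_\rho W}{r^2}\Big)\in[(1-\eta^2)Z,\,2Z].\tag{10}$$

**Lemma A.7 (Hardy inequality).** Let $j\in C^1(0,\infty)$, put $e=\dot j-j$, and suppose that $X:=\int Ze^2/(2D)$ is finite. Then
$$\int Zj^2\le o(1)\,X+C\Big(\int Zj\Big)^2.$$

*Proof.* Fix $\eta$ and $k_0$ as above. Write $j=j_0+\alpha k$ with $j_0(k_0)=0$. Then $\dot j_0-j_0=e$.

For $k\le k_0$, the value $j_0(k)$ is minus the integral of $(k/k')e(k')$ over $k'\in[k,k_0]$. So the $L^1$ and $L^\infty$ norms of $j_0$ on $(0,k_0)$, and hence its $L^2$ norm, are at most
$$\int_0^{k_0}|e|\le\Big(\frac{2X}{Z(k_0)}\int_0^{k_0}D\Big)^{1/2}=o(1)\sqrt X.$$

For $k\ge k_0$, equation (10) and Lemma A.6(b) give
$$k\,\partial_k(wj_0^2)\le-\tfrac12Zj_0^2+2\eta Z|j_0|\,|e|/\sqrt{2D}.$$
Integrate from $k_0$ to any finite endpoint and use Cauchy–Schwarz. This gives $\int_{k_0}^\infty Zj_0^2\le16\eta^2X$.

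Since $\int_{k_0}^\infty Z\le1$, both $\int Zj_0^2$ and $(\int Z|j_0|)^2$ are at most $(C\eta^2+o(1))X$. Finally, $\alpha=\int Zj-\int Zj_0$ and $\int Zk^2\le2$. As $\eta$ is arbitrary, the lemma follows. ∎

### A.5. Proof of Proposition A.1

For $f$ and $J$ as in Lemma A.5(c), put $j=\mathbb E_\rho f$. Then $\dot j-j=-\operatorname{Cov}_\rho(W,f)$. Integrating $e^{-kV}$ in $k$ gives
$$\int Zj=\mathbb E[G\cdot u]-\kappa,\qquad\int Z(J-j^2)=\mathbb E\Big[\frac{\nabla^2V(u,u)}V-(G\cdot u-\kappa)^2\Big].\tag{11}$$

*Step 1: translations.* Take $B=0$ and $\kappa=0$. Differentiating $\log\mathbb Ee^{-W(x+tb)}$ in $t$ shows that $j=-m\cdot b$ and $J=b^\top Sb$. Put $\mathbf S=\int ZS$ and $\mathbf M=\int Zmm^\top$. By (11) and (2),
$$\mathbf S-\mathbf M=\mathbb E\nabla^2h=cI+O(\varepsilon).$$
Lemmas A.5(c) and A.7 give $\mathbf M\preceq o(1)\mathbf S+C\varepsilon^2I$. Hence
$$\mathbf S\preceq(1+o(1))cI,\qquad\mathbf M\preceq o(1)cI.\tag{12}$$

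*Step 2: the term $S^2$.* We claim that
$$\int ZS^2\preceq\tfrac12\mathbf S+o(1)cI.\tag{13}$$
Fix $\eta$ and $k_0$ as in Lemma A.6(b). Since $D$ is increasing, $\|S\|_{\rm op}=o(1)$ on $(0,k_0]$. Let $k_1$ be the first point where $\|S\|_{\rm op}=1/2$. If there is none, (13) is immediate. Otherwise it suffices to show that $\int_{k_1}^\infty Z=o(1)c$, because $0\preceq S\preceq I$.

Choose a unit vector $\theta$ with $\theta^\top S(k_1)\theta=1/2$. Let $k_2\in(k_0,k_1)$ be the last point before $k_1$ where $\theta^\top S\theta=1/4$. By the Poincaré inequality and Lemmas A.5(a) and A.6(b),
$$|\theta^\top\dot S\theta|=\big|\operatorname{Cov}_\rho\big(W,(\theta\cdot(x-m))^2\big)\big|\le2\sqrt{2D}\le2\eta r.$$
So $\int_{k_2}^{k_1}r\ge1/(8\eta)$. By (10), $\dot w/w\le-r/2$, and therefore $w(k_2)\ge e^{1/(16\eta)}w(k_1)$. Using (12) and (10) again,
$$2c\ge\theta^\top\mathbf S\theta\ge\tfrac14\int_{k_2}^{k_1}Z\ge\tfrac18\big(w(k_2)-w(k_1)\big).$$
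Thus $\int_{k_1}^\infty Z\le2w(k_1)\le32c/(e^{1/(16\eta)}-1)$. This proves (13), since $\eta$ is arbitrary.

*Step 3: general $u$.* By (12) and (13), $\int ZQ\preceq(3/4+o(1))cI$. Choose $\kappa=c\operatorname{tr}B$. Then $|\kappa|\le\|u\|$ and $\int Zj=O(\varepsilon\|u\|)$. Since $\frac87\cdot\frac34<\frac9{10}$, Lemmas A.5(c) and A.7 give, for large $p$,
$$\int Z(J-j^2)\ge-\tfrac9{10}c\|B'\|^2-C\varepsilon^2\|u\|^2.$$
By (11), the left side equals $\mathbb E\nabla^2h(u,u)+\kappa^2+O(\varepsilon\|u\|^2)$. Also
$$c\|B'\|^2=c\|B\|^2-2\kappa^2+cd\kappa^2\le c\|B\|^2-\kappa^2.$$
Therefore $H(u)\ge\frac1{10}(c\|B\|^2-\kappa^2)-C\varepsilon\|u\|^2$. The bound $\kappa^2\le c^2d\|B\|^2$ completes the proof. ∎

### A.6. Proof of Theorem 3.1

*A priori bounds.* Put $R=1+|\mu|+\|A\|_{\rm op}$. Projecting onto a suitable unit vector gives $\mathbb E(1+|\mu+Ax|)^{-1/2}\le CR^{-1/2}$. By Jensen's inequality and (Gr),
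$$F\ge p\log R-\log|\det A|-Cp\Lambda\ge\nu\log R-Cp\Lambda.$$
So $F$ has compact sublevel sets in $\mathcal G$. On $\mathcal S:=\{F\le F(0,I)\}$ we have $\log R\le N^C$ and $F-F_*\le N^C$.

At any stationary point, (4) gives
$$V(y)\,\mathbb E[1/V(\mu+Ax)]\ge\nu/p\qquad\text{for all }y.\tag{14}$$
Taking $y=0$ shows that $\log R\le N^C$ there too. Hence, on $\mathcal S$ and at all stationary points, the function $h=\log V(\mu+A\,\cdot)$ satisfies
$$h\ge-\Lambda,\qquad\|h\|_{L^4(\gamma)}\le N^C.\tag{15}$$

Derivatives of $\mathbb Eh(x+u(x))$ in $u$ can be placed on the Gaussian density. For $\|u\|\le1/10$, those of order at most three are linear functionals of $h$ with norm at most $p^C$ on $L^2(\gamma)$. In particular $H:=\nabla^2\varphi(0)/p$ makes sense for non-smooth $V$.

From now on $V$ denotes $V(\mu+A\,\cdot)$. To apply Proposition A.1, replace $V$ by $\inf_y(V(y)+n|x-y|)$ and mollify at scale $n^{-2}$. As $n\to\infty$, the logarithms converge in $L^2(\gamma)$. The minimum, the harmonic mean and the measure of the set of minimisers also converge.

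*The case $\nu\ge p^{2/3}$.* At a stationary point, (14) gives the second alternative in (3) for all large $n$. In the limit, $H(u)\ge\nu\|B\|^2/(10p^2)$. Also $H(b,0)=c|b|^2$ by (1). So $H$ is positive definite.

*The case (Size).* We prove a stronger statement. There is an absolute constant $C_1$ such that, whenever (15) holds,
$$\|\operatorname{grad}F\|\le N^{-C_1}\quad\Longrightarrow\quad\nabla^2\varphi(0)\succeq N^{-C_1}I.\tag{16}$$

Let $\tau$ be the least number with $\gamma(V\le\tau)\ge2e^{-p^{3/4}}$, and put $\tilde V=\max(V,\tau)$. By (15), $\log\tau\le N^C$, and hence
$$\|\log\tilde V-h\|_{L^2(\gamma)}\le N^Ce^{-p^{3/4}/2}.$$
By (Size), this is smaller than any prescribed power of $1/N$ once $p_0$ is large. The smooth approximations of $\tilde V$ satisfy (2) and the first alternative in (3). Proposition A.1 therefore gives
$$H(u)\ge\frac{\nu}{10p^2}\|B\|^2-CN^{-C_1}\|u\|^2.\tag{17}$$

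Let $\Theta=N^C$ bound the norm of $H$, and note that $H(b,0)\ge c|b|^2/2$. If $\|B\|\le c|b|/(12\Theta)$, then $H(u)\ge c|b|^2/4$. Otherwise $\|B\|\ge c\|u\|/(13\Theta)$, and we use (17). Both cases give (16) when $C_1$ is large.

*Conclusion.* Every stationary point is a non-degenerate local minimum. Since sublevel sets are compact, every gradient trajectory converges to one of them. Their basins are disjoint, open and non-empty, and they cover the connected manifold $\mathcal G$. So there is exactly one. ∎

### A.7. Proof of Theorem 3.3

(a) On $\mathcal S$, the derivatives of $\varphi$ of orders one to three are at most $N^C$ for $\|u\|\le1/10$. Suppose that $\|\operatorname{grad}F\|\le N^{-C_2}$ with $C_2$ large. By (16), $\varphi$ is $\frac12N^{-C_1}$-strongly convex on a ball of radius $N^{-C}$, and it attains its minimum in the interior of that ball. By Theorem 3.1, this minimum is $F_*$. Strong convexity gives
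$$F-F_*\le N^{C_1}\|\operatorname{grad}F\|^2.$$
If the gradient is larger, use $F-F_*\le N^C$.

(b) Choose $\epsilon=\sqrt\varepsilon N^{-C}$ so that, by (a), $\|\operatorname{grad}F\|\le2\epsilon$ implies $F\le F_*+\varepsilon$ on $\mathcal S$. Take $s=N^{-C}$ small. While the estimation errors are at most $\epsilon/4$, each step decreases $F$ by at least $s\epsilon^2/2$. The iterates then remain in $\mathcal S$, and the algorithm stops within $N^C/\varepsilon$ steps.

By (15), a single-sample estimate has variance at most $N^C$. Chebyshev's inequality and a union bound show that a batch size $(N/\varepsilon)^C$ suffices.

(c) Write $V=V_*$, and rescale so that $\tau_*=1$. By (14), $V\ge\nu/p$, so $\mathbb E[1/\tilde V]=1-o(1)$. Corollary A.4, applied to the approximations of $\tilde V$, gives $\gamma(V\le2)\ge\Phi(1)$. This proves the first inclusion.

Let $y\ne0$ and $\theta=y/|y|$. By (4),
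$$|y|\,G\cdot\theta\le V(y)/V+\big(G\cdot x-1+V(0)/V\big).$$
The bracket is non-negative and has mean at most $2$. Since $\mathbb EG=0$, we get $\mathbb E|G\cdot\theta|\le2(V(y)+2)/|y|$.

In the identity $c=\mathbb E[(G\cdot\theta)(\theta\cdot x)]$, split $\theta\cdot x$ into its truncation to $[-z,z]$ and a remainder. Integrate the remainder by parts and use (15). This gives
$$c\le z\,\mathbb E|G\cdot\theta|+N^Ce^{-z^2/5}.$$
With $z=C\sqrt{\log N}$ we obtain $|y|\le4pz(V(y)+2)$. ∎

## Appendix B. Proof of Theorem 3.4

Both parts use the following rearrangement fact. A radially non-increasing density gives any ellipsoid at most the mass of the centred ball of equal volume.

### B.1. Exponents below the dimension

Let $V(x)=\max\{1,\,2|x|-1,\,|x|^2/R^2\}$ with $R\ge1$. Then (Gr) holds with $\Lambda=2$. Since $2p>d$, the function $V^{-p}$ is integrable and $F$ has compact sublevel sets.

Put $\sigma=\sqrt d\,|\det A|^{1/d}$, and shift $F$ by a constant so that $F=p\,\mathbb E\log V(\mu+Ax)-d\log\sigma$. By rearrangement, $\mu=0$ and $A=\sigma I/\sqrt d$ are optimal for each given $\sigma$. Uniformly in $R$, this optimal value is

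- $o(d)$ at $\sigma=1$;
- at least $(0.7\log3-\log2-o(1))d>0.07d$ at $\sigma=2$;
- at most $(p-d)\log R^2+Cd$ at $\sigma=R^2$.

So the minimum over $\{\sigma\le2\}$ is a local minimum of $F$, and its value is at least $-d\log2$. The global minimum tends to $-\infty$ as $R\to\infty$. ∎

### B.2. The DCS reference law

*A convex profile.* Put $\alpha=1/\beta>2$. Let $\zeta$ be a standard exponential variable and $t=\zeta^\alpha$. Consider the convex function
$$z(t)=t-\frac{\alpha^2}{\alpha-1}\,t^{1-\beta},$$
and let $a(t)=z(t)-tz'(t)$ be the intercept of its tangent. The Gamma integral gives
$$\mathbb E[z-a]=0,\qquad\mathbb E[z^2-a^2]=\alpha(\alpha-2)\,\Gamma(2\alpha-1)>0.\tag{18}$$

Split $(0,\infty)$ into $n$ intervals $I_i$ of equal probability. Replace $z$ by its chords on the bounded intervals, and continue it with slope $1$ on the last. As $n\to\infty$, the new $z$ and $a$ converge in $L^2$ by dominated convergence. Adding a small multiple of $t$ restores $\mathbb E[z-a]=0$.

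For some fixed $n$ we thus obtain $z(t)=\max_i(a_i+e_it)$, with piece $i$ active on $I_i$, such that $\mathbb E[z-a]=0$ and $\mathbb E[z^2-a^2]>0$. The last slope $e_n$ is necessarily positive.

*The limiting objective.* For $\sigma\in(0,\infty)^n$, define
$$\Psi(\sigma):=\mathbb E\log\max_i(\sigma_i+e_it)-\frac1n\sum_i\log\sigma_i.$$
At $\sigma_i=s+a_i$, Taylor expansion gives $\Psi=-\mathbb E[z^2-a^2]/(2s^2)+O(s^{-3})$. So $\Psi(\sigma^*)<0$ for some $\sigma^*$. Increase all the $e_i$ by the same small amount. Then $\Psi(\sigma^*)<0$ still holds, and now $\lambda:=\sum_ie_i\,\mathbb E[t;I_i]>0$.

Let $\bar\sigma$ be the geometric mean of the $\sigma_i$. We claim that, for some $s_0$,
$$\Psi(\sigma)\ge\lambda/(2\bar\sigma)\qquad\text{whenever }\bar\sigma\ge s_0.\tag{19}$$
Fix a small $\eta>0$ and let $\bar\sigma\to\infty$. Since $e_n>0$, the ratio $\max_i(\sigma_i+e_it)/\max_i\sigma_i$ is bounded below by a positive constant. So if $\max_i\sigma_i\ge(1+\eta)\bar\sigma$, Fatou's lemma gives $\Psi\ge\log(1+\eta)-o(1)$. Otherwise $\sigma_i/\bar\sigma=1+O(\eta)$ for all $i$. Choosing index $i$ on $I_i$ then gives
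$$\Psi\ge\sum_i\mathbb E[\log(1+e_it/\sigma_i);I_i]=\frac{\lambda+O(\eta)+o(1)}{\bar\sigma}.$$
This proves (19).

*The target.* Let $n$ divide $d$. Split $x$ into $n$ equal blocks $x^{(i)}$, and set
$$V(x):=\max_i\big(|x^{(i)}|+e_i\big).$$
This function is even and convex. It is comparable to $1+|x|$, with constants depending only on $\beta$.

Write $X=\mathrm{RC}_\beta(Y)$ and $|Y|=e^{-\zeta/d}$. Then $|X|=(e^{\beta\zeta/d}-1)^{-\alpha}$, and the direction of $X$ is uniform and independent of $\zeta$. With $\omega_d=(d/\beta)^\alpha/\sqrt n$, it follows that
$$\mathbb E\big|\log|X^{(i)}|-\log(\omega_d/t)\big|\to0\qquad\text{as }d\to\infty.$$

Let $\Sigma_i$ be the $i$th diagonal block of $AA^\top$, and put $\sigma_i(A):=\omega_d(\det\Sigma_i)^{n/(2d)}$. We use three facts.

1. Given $|X|$, the block $X^{(i)}$ has a radially non-increasing density, and $(AX)^{(i)}$ has the law of $\Sigma_i^{1/2}X^{(i)}$. By rearrangement, $|(\mu+AX)^{(i)}|$ is conditionally stochastically larger than $\sigma_i(A)|X^{(i)}|/\omega_d$.
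2. The function $y\mapsto\log\max_i(\exp(y_i)+e_i)$ is non-decreasing, Lipschitz and bounded below.
3. Fischer's inequality gives $\det(AA^\top)\le\prod_i\det\Sigma_i$.

Together they show that, after adding a constant depending on $d$ to $F_\beta$,
$$F_\beta(\mu,A)/d\ge\Psi(\sigma(A))-o(1)$$
uniformly in $(\mu,A)$. For $\mu=0$ and block-scalar $A$ with $\sigma(A)$ fixed, $F_\beta/d$ converges to $\Psi(\sigma(A))$.

As in Section A.6, $F_\beta$ has compact sublevel sets. Minimise it over $\{\bar\sigma(A)\ge s_0\}$. On the boundary, $F_\beta/d\ge\lambda/(2s_0)-o(1)$ by (19). On the other hand, $\Psi(s,\dots,s)\to0$ as $s\to\infty$. So for large $d$ the minimiser is interior, and it is a local minimiser of $F_\beta$. Its value is at least $-o(d)$, while the global minimum is at most $(\Psi(\sigma^*)+o(1))d$. ∎
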